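# On a Levenberg–Marquardt Method with Nearly Optimal Evaluation Complexity for Holomorphic Equations with a Bounded Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract** A Levenberg–Marquardt (LM) algorithm is proposed for $n$ holomorphic equations in $n$ complex unknowns. We assume that the level set at twice the initial residual lies within distance $D$ of the starting point, and that the Jacobian is $L_1$-Lipschitz on a larger ball. No nonsingularity or error bound is required. In exact arithmetic, the algorithm drives the residual itself, and not only the gradient of its square, below any $\varepsilon>0$. With $\kappa=L_1D^2/\varepsilon$, it uses $O(\kappa^2)$ function and Jacobian evaluations plus a logarithmic term, in every dimension. A variant uses only $n$ times a polylogarithmic number of evaluations. Conversely, every deterministic method needs $\Omega(\min\{n,\kappa^2\})$ evaluations in the worst case, and every randomized method needs $\Omega(\kappa^2)$ when $n$ is sufficiently large.

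**Keywords** Levenberg–Marquardt method · Nonlinear equations · Holomorphic maps · Global complexity · Lower bounds

## 1 Introduction

This paper concerns the square system

$$F(x)=0, \tag{1.1}$$

where $F$ maps a domain of $\mathbb C^n$ holomorphically into $\mathbb C^n$. Polynomial systems and complexified real analytic systems have this form.

Write $F_k=F(x_k)$, and let $J_k=J(x_k)$ be the Jacobian. The Levenberg–Marquardt (LM) step is

$$d_k=-(J_k^*J_k+\lambda_kI)^{-1}J_k^*F_k. \tag{1.2}$$

Yamashita and Fukushima [20] and Fan and Yuan [10] proved that $\lambda_k=\|F_k\|^2$ gives quadratic convergence under a local error bound. Weaker local conditions were studied in [1]. Zhao and Fan [23] took

$$\lambda_k=\mu_k\|F_k\|^2 \tag{1.3}$$

and, after a successful iteration, adjusted $\mu_k$ by the gradient norm instead of the reduction ratio. They showed that $\|J_k^*F_k\|\to0$ and that the quadratic local rate is preserved. A related rule reaches $\|J_k^*F_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations [22].

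There is a gap between these two kinds of results. The global ones produce a stationary point, whereas the local ones presuppose that a solution is nearby. Global bounds on the residual are available when the Jacobian is uniformly nondegenerate [17,21]. For real maps, bounded level sets do not close the gap, as $x^2+1$ shows. Even when Brouwer's theorem guarantees a zero of a Lipschitz map, approximating one may take exponentially many function evaluations [11].

For proper holomorphic maps a zero exists, and it can be sought along Newton paths [6,12]. The cost of following such a path depends on the conditioning along it. For polynomial systems, homotopy methods have polynomial average and smoothed complexity, and bounds polynomial in a condition number [4,7,14]. These methods return a point from which Newton's method converges quadratically. The classical worst-case bounds are exponential in $n$ [18], and efficient solution of square homogeneous systems is described as open in [2].

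In this paper, we determine the worst-case number of evaluations that deterministic methods need to make the residual small, up to logarithmic factors. Suppose that the level set $\{\|F\|\le2\|F_0\|\}$ lies within distance $D$ of $x_0$. Let $L_1$ and $L_2$ be Lipschitz constants of $J$ and $F$ on a larger ball (Assumption 2.1), and put

$$\kappa=\frac{L_1D^2}{\varepsilon},\qquad \Lambda=2+\frac{L_1D^2+L_2D}{\varepsilon}. \tag{1.4}$$

Given these constants, our algorithm finds $x$ with $\|F(x)\|\le\varepsilon<\|F_0\|$ in

$$O\Big(\min\Big\{\kappa^2+\log\frac{2\|F_0\|}{\varepsilon},\ \ n\log^8(n\Lambda)\Big\}\Big) \tag{1.5}$$

evaluations of $F$ and $J$, in exact arithmetic. When $L_2\ge5L_1D$, deterministic methods need $\Omega(\min\{n,\kappa^2\})$ evaluations, and randomized methods need $\Omega(\kappa^2)$ in sufficiently high dimension.

We use the parameter (1.3) with $\mu_k=D^{-2}$. When the LM step fails to halve the residual, an inner iteration takes over. As in [23], it is steered by derivative information and not by a reduction ratio. The relevant quantity is the determinant of the LM matrix. Roughly speaking, curvature that shortens the steps also allows $\log\det(J^*J+\lambda_kI)$ to be increased, and this can happen only $O(n\log\Lambda)$ times.

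Several ingredients come from elsewhere.

- The absence of local maxima for our merit function is the maximum principle for $q$-convex functions [3].
- Motion along holomorphic fibres appears in [13], and outward steps with a controlled residual are used for random real systems in [15].
- Reusing a Jacobian in the LM equation follows [9].
- The treatment of the step radius is a deterministic relative of the analysis of the walk on spheres in [5].
- The lower bounds adapt resisting oracles [16], randomly rotated chains [8] and Gaussian masking [19].

Section 2 presents the algorithm and proves the first bound in (1.5). Section 3 proves the second. The lower bounds are given in Sect. 4, and Sect. 5 discusses what remains open.

## 2 The LM Algorithm and Global Convergence

In this section, we state the algorithm and show that it drives the residual to zero at a rate independent of $n$.

An *evaluation* is the computation of $F$ and $J$ at one point. Arithmetic is exact, and square roots, exponentials and logarithms count as single operations. Norms are Euclidean or spectral, and the constants in $O(\cdot)$ are absolute.

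**Assumption 2.1** $F$ is holomorphic near the ball $\mathcal B=\{x:\|x-x_0\|\le5D\}$, and

(a) $\|J(x)-J(\tilde x)\|\le L_1\|x-\tilde x\|$ and $\|J(x)\|\le L_2$ for all $x,\tilde x\in\mathcal B$;

(b) $\|F(x)\|>2\|F_0\|$ for all $x\in\mathcal B$ with $\|x-x_0\|\ge D$.

If $F$ is entire and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, then the assumption holds at every $x_0$, with suitable constants.

Let $\|x_k-x_0\|<D$ and $F_k\neq0$. Choose a unitary $Q$ that maps $F_k/\|F_k\|$ to the first coordinate vector. For $\|y\|\le4$, define

$$f(y)=\frac{QF(x_k+Dy)}{\|F_k\|}=(t(y),g(y))\in\mathbb C\times\mathbb C^{n-1},\qquad z(y)=(y,f(y)). \tag{2.1}$$

Then $t(0)=1$ and $g(0)=0$. With $\lambda_k=D^{-2}\|F_k\|^2$, the metric of the graph of $f$ is a multiple of the LM matrix:

$$z'(y)^*z'(y)=\lambda_k^{-1}(J^*J+\lambda_kI),\qquad J=J(x_k+Dy). \tag{2.2}$$

The inner iterations are based on the merit function

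$$\phi(y)=\frac1{|t(y)|^2}+\frac{\|y\|^2}{36}-400\|g(y)\|^2, \tag{2.3}$$

which is to be made large. We call $y$ *admissible* if $\|y\|\le3$, $|t(y)|\ge1/5$ and $\phi(y)\ge3/4$. An admissible point is *terminal* if $|t(y)|\le2/5$ or $\|y\|\ge2$. The origin is admissible, with $\phi(0)=1$.

**Algorithm 2.1** (*An LM algorithm for holomorphic equations*)

Step 1. Given $x_0$, $D$, $L_1$, $L_2$ and $\varepsilon$, set $k:=0$.

Step 2. If $\|F_k\|\le\varepsilon$, stop. Otherwise compute (1.2) with $\lambda_k=D^{-2}\|F_k\|^2$.

Step 3. If $\|F(x_k+d_k)\|\le\|F_k\|/2$, set $x_{k+1}=x_k+d_k$. Otherwise find a terminal point $y$ by an inner iteration, and set $x_{k+1}=x_k+Dy$. Increase $k$ by one and return to Step 2.

The first inner iteration uses a Lipschitz constant $\beta\ge1$ of $f'$. We take $\beta=\max\{1,L_1D^2/\|F_k\|\}$.

**Algorithm 2.2** (*Inner iteration with short steps*)

Step 1. Set $y:=0$ and $h=10^{-4}/\beta$.

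Step 2. If $y$ is terminal, return it. Otherwise find $v$ with $g'(y)v=0$ and $\|z'(y)v\|=1$.

Step 3. Replace $y$ by the point among $y\pm hv$ and $y\pm ihv$ with the largest value of $\phi$. Return to Step 2.

The vector $v$ exists because $g$ has only $n-1$ components.

**Lemma 2.1** *Every admissible point satisfies $|t|\le\sqrt2$, $\|g\|\le1/4$ and $\phi\le26$. Under Assumption 2.1, if $\|F_k\|\le\|F_0\|$, then every terminal point satisfies $\|f\|\le1/2$.*

*Proof* Since $\|y\|^2/36\le1/4$, we have $|t|^{-2}\ge1/2$, $400\|g\|^2\le25$ and $\phi\le26$. In particular, $\|f\|\le2$. If $\|y\|\ge2$, then $x_k+Dy$ contradicts Assumption 2.1(b). Hence a terminal point has $|t|\le2/5$, and $\|f\|^2\le4/25+1/16<1/4$. □

From now on, $\eta=1/200$.

**Lemma 2.2** *Let $y$ be admissible and not terminal. Let $\gamma(s)$ be holomorphic on a disc centred at $0$, with $\gamma(0)=y$ and*

$$\Delta(s):=\|z(\gamma(s))-z(y)\|\le1/5.$$

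*There is a harmonic function $H$ on this disc, with $H(0)=0$ and $|H|\le53$, such that*

$$\phi(\gamma(s))\ge\phi(y)+H(s)+\Delta(s)^2/60 \tag{2.4}$$

*whenever $\|g(\gamma(s))-g(y)\|\le\eta\Delta(s)$.*

*Proof* Write $t,g$ for the values at $y$ and $t_s,g_s$ for those at $\gamma(s)$. Then $2/5<|t|\le\sqrt2$ and $1/5<|t_s|<2$. Put

$$H(s)=2\operatorname{Re}\Big[\frac1{\bar t}\Big(\frac1{t_s}-\frac1t\Big)+\frac{y^*(\gamma(s)-y)}{36}-400\,g^*(g_s-g)\Big].$$

The three terms contribute at most $12.5$, $0.03$ and $40$ to $|H|$. Expanding the squares in (2.3) gives

$$\begin{aligned}\phi(\gamma(s))-\phi(y)-H(s)&=\frac{|t_s-t|^2}{|tt_s|^2}+\frac{\|\gamma(s)-y\|^2}{36}-400\|g_s-g\|^2\\&\ge\frac{\Delta(s)^2}{36}-401\|g_s-g\|^2.\end{aligned}$$

Since $1/36-401\eta^2>1/60$, we obtain (2.4). □

**Lemma 2.3** *Let $H$ be real and harmonic, with $|H|\le B$ on $|s|<\rho$. If $0<h\le\rho/2$ and $m\ge2$, then*

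$$\Big|\frac1m\sum_{j=1}^mH(he^{2\pi ij/m})-H(0)\Big|\le3B(h/\rho)^m.$$

*Proof* We have $H(s)=H(0)+2\operatorname{Re}\sum_{k\ge1}a_k(s/\rho)^k$ with $|a_k|\le B$. Only the indices divisible by $m$ survive the averaging. Summing the geometric series gives the bound. □

**Theorem 2.1** *Under Assumption 2.1, let $0<\varepsilon<\|F_0\|$. Algorithm 2.1, with Algorithm 2.2 as its inner iteration, finds $x$ with $\|F(x)\|\le\varepsilon$ in*

$$O\big(\kappa^2+\log(2\|F_0\|/\varepsilon)\big)$$

*evaluations.*

*Proof* Consider an inner step from an admissible, nonterminal $y$, and let $\gamma(s)=y+sv$. Since $\|v\|\le1$,

$$\|z(\gamma(s))-z(y)-sz'(y)v\|\le\beta|s|^2/2.$$

Thus $\Delta(s)\le1/5$ for $|s|<1/(6\sqrt\beta)$. For $|s|=h$, we have $\Delta(s)\ge h/2$ and

$$\|g(\gamma(s))-g(y)\|\le\beta h^2/2\le\eta\Delta(s).$$

By Lemmas 2.2 and 2.3, the mean of $\phi$ over the four trial points exceeds $\phi(y)$ by at least

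$$h^2/240-3\cdot53\cdot6^4\beta^2h^4\ge h^2/500.$$

The chosen point is therefore admissible. As $\phi\le26$, a terminal point is reached in $O(\beta^2)$ steps.

The singular value decomposition gives $\|d_k\|\le\|F_k\|/(2\sqrt{\lambda_k})=D/2$, so the LM trial point lies in $\mathcal B$. By Lemma 2.1 and Assumption 2.1(b), induction yields

$$\|F_{k+1}\|\le\|F_k\|/2,\qquad\|x_{k+1}-x_0\|<D. \tag{2.5}$$

Summing $1+(L_1D^2/\|F_k\|)^2$ over the iterations with $\|F_k\|>\varepsilon$ proves the theorem. □

*Remark 2.1* With $\varepsilon=0$, this version of the algorithm either stops at a solution or generates a bounded sequence whose limit points all solve (1.1). Near a solution with nonsingular Jacobian, the LM step reduces the error and the residual quadratically, so it is always accepted. Hence the whole sequence converges quadratically if one limit point is nonsingular.

## 3 Long Steps and the Dependence on the Dimension

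We now replace the straight steps by long steps along curves. We first describe these curves and show that their useful radius can be computed. We then bound the number of steps.

Until Theorem 3.1, we only need $f$ to be holomorphic near $\{\|y\|\le4\}$, with $t(0)=1$ and $g(0)=0$. Let $\Lambda\ge2$ bound both $\|z'\|$ and the Lipschitz constant of $z'$ on that ball. In Algorithm 2.1, the value (1.4) has this property. Set

$$\ell=\ell_0+\lceil\log(n\Lambda)\rceil,\quad\theta=c_0/\ell,\quad K=\lceil20\ell/\theta\rceil,\quad\rho_0=e^{-3\ell},\quad\delta=e^{-10\ell}.$$

Here $c_0>0$ is a small absolute constant, fixed in Lemma 3.4, and $\ell_0$ is then a sufficiently large absolute integer. We shall use freely that $n,\Lambda\le e^\ell$ and $(1-\theta)^K\le\delta^2$.

### 3.1 Some Properties

Fix a *reference point* $y_{\rm ref}$. Let the columns of $U\in\mathbb C^{2n\times n}$ be an orthonormal basis of the range of $z'(y_{\rm ref})$. Choose a unit vector $w$ such that the last $n-1$ entries of $Uw$, which correspond to $g$, vanish. Define

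$$\Pi(y)=U^*z(y),\qquad A(y)=z'(y)\Pi'(y)^{-1}-U,$$

the latter wherever $\Pi'(y)$ is invertible. Then $A(y_{\rm ref})=0$ and $U^*A=0$, and the upper $n\times n$ block of $U+A$ is $(\Pi')^{-1}$. Since $z'=(U+A)\Pi'$,

$$\det(z'^*z')=|\det\Pi'|^2\det(I+A^*A). \tag{3.1}$$

Call $y$ *regular* if $\Pi'(y)$ is invertible and $\|A(y)\|<\eta$. At such a point, $\|\Pi'(y)^{-1}\|\le1+\eta$. For regular $y$ with $\|y\|\le3$, let $\gamma_y$ be the holomorphic curve defined by

$$\Pi(\gamma_y(s))=\Pi(y)+sw,\qquad\gamma_y(0)=y. \tag{3.2}$$

In the original variables, (3.2) says that $J_{\rm ref}^*F(x)+\lambda_kx$ moves along a complex line. It is thus a nonlinear LM equation with a frozen Jacobian.

Let $R(y)$ be the supremum of the $\rho\le1/10$ such that $\gamma_y(s)$ exists and is regular for $|s|<\rho$. On this disc, the derivative of $z(\gamma_y(s))$ is $Uw+Aw$. Together with (3.2), this gives

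$$|s|\le\|z(\gamma_y(s))-z(y)\|\le2|s|,\qquad\|g(\gamma_y(s))-g(y)\|\le\eta|s|. \tag{3.3}$$

We need two standard facts.

**(N)** Let $\|p\|\le7/2$ and $\|\Pi'(p)^{-1}\|\le2$. On the ball of radius $1/(4\Lambda)$ about $p$, the map $\Pi$ is injective with a $4$-Lipschitz inverse, $\|(\Pi')^{-1}\|\le4$, and $A$ is $20\Lambda^2$-Lipschitz. If $\|b-\Pi(p)\|\le1/(16\Lambda)$, then $\Pi(y)=b$ has a solution in this ball. Newton's method from $p$ approximates it within $2^{-2^j}$ in $j$ steps.

Indeed, $y\mapsto y-\Pi'(p)^{-1}(\Pi(y)-b)$ is a contraction of this ball with factor $1/2$, and the Kantorovich number at $p$ is at most $1/4$.

**(H)** If a holomorphic matrix function satisfies $\|B(s)\|\le\eta$ for $|s|<\rho$, then

$$\eta-\|B(s)\|\ge\frac{\rho-|s|}{\rho+|s|}\,(\eta-\|B(0)\|).$$

This is Harnack's inequality for $\eta-\operatorname{Re}(a^*B(s)b)$, where $a$ and $b$ are unit vectors.

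**Lemma 3.1** *Let $y$ be regular.*

*(a) If $\|y\|\le3$ and $\|A(y)\|\le4\eta/5$, then $R(y)\ge\rho_0$.*

*(b) If $\|y\|\le2$ and $R(y)<1/10$, there is $b\in\mathbb C$ with $|b|=R(y)$ such that $R(\gamma_y(s))\le|b-s|$ for all $|s|<R(y)$.*

*Proof* By (N), $A$ changes by at most $80\Lambda^2\rho_0<\eta/5$ along the curve for $|s|\le\rho_0$. This proves (a).

By (3.3) and the formula preceding it, $\gamma_y$ is bounded and Lipschitz on $|s|<R(y)$. It therefore extends continuously to the closed disc, where $\Pi'$ remains invertible. If $\|A\|<\eta$ on the whole boundary, then (N) and compactness extend the curve regularly to a larger disc, which is impossible. Hence $\|A(\gamma_y(b))\|=\eta$ at some boundary point $b$. The curve through $\gamma_y(s)$ is $\sigma\mapsto\gamma_y(s+\sigma)$. Following the segment from $s$ to $b$ proves (b). □

Next we show that a short Taylor polynomial determines $R(y)$ accurately. Let $P_y(s)$ be the Taylor polynomial of degree $K$ of $A(\gamma_y(s))$, and put $M_y(\rho)=\max_{|s|=\rho}\|P_y(s)\|$.

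**Lemma 3.2** *Let $y$ be as in Lemma 3.1(a), and let $\rho\le1/10$.*

*(a) If $\rho\le(1-\theta)R(y)$, then $M_y(\rho)\le\eta(1-\theta/20)$.*

*(b) If $M_y(\rho)\le\eta$, then $R(y)\ge(1-\theta)\rho$.*

*Proof* In case (a), fact (H) gives $\|A(\gamma_y(s))\|\le\eta(1-\theta/10)$ for $|s|\le\rho$. By Cauchy's estimates, the Taylor remainder is at most $\eta(1-\theta)^K/\theta\le\eta\theta/20$.

For (b), let $Y(s)$ be the upper block of $U+P_y(s)$, and set

$$p(s)=y+\int_0^sY(\sigma)w\,d\sigma. \tag{3.4}$$

On $|s|\le\rho$, we have $\|Y\|\le1+\eta$ and $\|p-y\|\le1/5$. The functions

$$E_1=\Pi(p)-\Pi(y)-sw,\qquad E_2=z'(p)Y-U-P_y$$

are holomorphic and bounded by $3\Lambda$ there. They vanish to order $K+1$ at $0$, because $p$, $Y$ and $P_y$ agree to that order with $\gamma_y$, $\Pi'(\gamma_y)^{-1}$ and $A(\gamma_y)$. By the Schwarz lemma,

$$\|E_1\|,\ \|E_2\|\le3\Lambda\delta^2\qquad\text{for }|s|\le(1-\theta)\rho.$$

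Since $U^*P_y=0$, we have $\Pi'(p)Y=I+U^*E_2$. So, on the smaller disc, $\|\Pi'(p)^{-1}\|\le2$ and

$$A(p)=(U+P_y+E_2)(I+U^*E_2)^{-1}-U=P_y+O(\Lambda\delta^2).$$

Fact (N) now gives a solution of (3.2) within $12\Lambda\delta^2$ of $p(s)$. It is holomorphic in $s$, being the uniform limit of the contraction iterates, and it equals $y$ at $s=0$. Along this solution, $\|A-P_y\|=O(\Lambda^3\delta^2)\le\delta$. By (H), $\|P_y\|\le\eta(1-\theta/10)$ on the smaller disc. Hence the solution is regular there. □

**Lemma 3.3** *Let $y$ be regular, with $\|y\|\le5/2$ and $\|A(y)\|\le3\eta/4$. With $O(K\log\ell)$ evaluations and $n^3\ell^{O(1)}$ operations, one can compute a number $\hat R(y)$ such that*

$$\Big|\log\frac{\hat R(y)}{R(\tilde y)}\Big|\le3\theta\qquad\text{whenever }\|\tilde y-y\|\le\delta^{K+4}. \tag{3.5}$$

*Afterwards, for any $|s|\le R(y)/4$, one can compute $\gamma_y(s)$ within $\delta^{K+4}$ with $O(\log\ell)$ further evaluations.*

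*Proof* By (N), every $\tilde y$ in (3.5) satisfies the hypotheses of Lemma 3.2.

For each $2K$-th root of unity $\zeta$, compute $\gamma_y(\delta\zeta)$ within $\delta^{K+4}$ by $O(\log\ell)$ Newton steps. Let $B_\zeta$ be the value of $A$ at the computed point. Again by (N), $B_\zeta$ is within $\delta^{K+3}$ of $A(\gamma_{\tilde y}(\delta\zeta))$. Define

$$\hat P(s)=\sum_{j=0}^K\Big(\frac1{2K}\sum_\zeta(\delta\zeta)^{-j}B_\zeta\Big)s^j.$$

The errors in the samples change each coefficient by at most $\delta^3$. The $j$-th Taylor coefficient of $A(\gamma_{\tilde y}(s))$ has norm at most $\rho_0^{-j}$. Thus the aliasing error in each coefficient is at most

$$\rho_0^{-K}\sum_{q\ge1}(\delta/\rho_0)^{2Kq}\le\delta^3.$$

It follows that $\|\hat P-P_{\tilde y}\|\le\delta$ on the unit disc.

By Bernstein's inequality, $O(K/\theta)$ equally spaced samples determine $\max_{|s|=\rho}\|\hat P(s)\|$ with relative error at most $\theta/100$. This needs no evaluation of $F$, and the spectral norms can be approximated by repeated squaring. Accept $\rho$ if the estimate is at most $\eta(1-\theta/40)$.

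By Lemma 3.2, every $\rho\le(1-\theta)R(\tilde y)$ is accepted, and every accepted $\rho$ is at most $R(\tilde y)/(1-\theta)$. Let $\hat R(y)$ be the first accepted term of the sequence $(1-\theta)^j/10$, $j\ge0$. It is found in $O(\ell/\theta)$ trials, and

$$(1-\theta)^2R(\tilde y)\le\hat R(y)\le R(\tilde y)/(1-\theta).$$

This proves (3.5).

Finally, formula (3.4) with $\hat P$ in place of $P_y$ gives $\gamma_y(s)$ within $\delta$ for $|s|\le R(y)/4$. Newton's method then gives the required accuracy, by (N). □

### 3.2 The Complexity Bound

Put $\omega=1/(12n\ell)$ and $c_1=\log(1+\eta^2/4)$. For the current reference point, define

$$\Psi(y)=\phi(y)+\omega\log|\det\Pi'(y)|^2+\omega c_1\Big(\frac{\rho_0}{R(y)}\Big)^{1/\ell}. \tag{3.6}$$

Let $\hat\Psi$ be the same expression with $\hat R$ in place of $R$. At the reference point, the second term is $\omega\log\det(I+J^*J/\lambda_k)$, by (2.2) and (3.1).

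**Algorithm 3.1** (*Inner iteration with long steps*)

Step 1. Set $y:=0$, $y_{\rm ref}:=0$ and $m=10\ell$.

Step 2. If $y$ is terminal, return it. If $\|A(y)\|>\eta/2$, set $y_{\rm ref}:=y$ and recompute $U$ and $w$.

Step 3. Put $h=\hat R(y)/5$ and $s_j=he^{2\pi ij/m}$. Compute points $y_j$ with $\|y_j-\gamma_y(s_j)\|\le\delta^{K+4}$ for $j=1,\dots,m$.

Step 4. Replace $y$ by the $y_j$ with the largest value of $\hat\Psi$. Return to Step 2.

**Lemma 3.4** *Algorithm 3.1 returns a terminal point after $O(n\ell^3)$ steps. It uses $O(n\ell^7)$ evaluations and $n^4\ell^{O(1)}$ further operations.*

*Proof* We show by induction that, on each arrival at Step 2,

$$y\text{ is admissible and regular},\quad\|y\|\le5/2,\quad\|A(y)\|\le3\eta/4,\quad\Psi(y)\ge1. \tag{3.7}$$

This holds initially, because $|\det\Pi'(0)|^2=\det(I+f'(0)^*f'(0))\ge1$. At every point covered by Lemma 3.1(a),

$$e^{-3}\le(\rho_0/R)^{1/\ell}\le1,\qquad\Psi-\phi\le\omega(2n\log\Lambda+c_1)\le1/4. \tag{3.8}$$

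*A change of reference point does not decrease $\Psi$.* By (3.1), it increases $\log|\det\Pi'(y)|^2$ by $\log\det(I+A^*A)\ge c_1$, where $A$ is the old matrix. By (3.8), the last term of (3.6) decreases by at most $\omega c_1$.

*The mean of $\Psi$ over the exact trial points increases.* In Step 3, the point $y$ is nonterminal and $\|A(y)\|\le\eta/2$. Write $R=R(y)$ and $\gamma=\gamma_y$, so that $R/6\le h\le R/4$. By (H) and (3.3),

$$\|A(\gamma(s_j))\|\le7\eta/10,\qquad\|z(\gamma(s_j))-z(y)\|\le1/20.$$

Hence each $y_j$ satisfies the hypotheses of Lemma 3.3, and $|t(y_j)|\ge1/5$.

By (3.3) and Lemmas 2.2 and 2.3,

$$\frac1m\sum_j\phi(\gamma(s_j))\ge\phi(y)+\frac{h^2}{60}-\delta. \tag{3.9}$$

The function $\omega\log|\det\Pi'(\gamma(s))|^2$ is harmonic on $|s|<R$, and its absolute value is at most $2n\omega\log\Lambda\le1$. By Lemma 2.3, its mean over the $s_j$ is within $\delta$ of its value at $0$. For the last term of (3.6), we distinguish two cases.

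Case I. $R=1/10$. Since $R(\gamma(s_j))\le1/10$, the last term does not decrease. Moreover, $h\ge1/60$ in (3.9).

Case II. $R<1/10$. Take $b$ from Lemma 3.1(b), and put $a_j=-\log|1-s_j/b|$. Then

$$\big(R/R(\gamma(s_j))\big)^{1/\ell}\ge e^{a_j/\ell},\qquad|a_j|\le1,$$

and

$$\frac1m\sum_ja_j=-\frac1m\log|1-(h/b)^m|\ge-\delta.$$

At least a quarter of the indices satisfy $\operatorname{Re}(s_j/b)\le-1/12$, and for these $|a_j|\ge\log(13/12)$. Since $e^x\ge1+x+x^2/3$ for $|x|\le1$,

$$\frac1m\sum_je^{a_j/\ell}\ge1-\delta+\frac{\log^2(13/12)}{12\ell^2}.$$

Note that $\delta\le12\ell^3e^{-9\ell}\,\omega\ell^{-2}$. In view of (3.8), both cases therefore give

$$\frac1m\sum_j\Psi(\gamma(s_j))\ge\Psi(y)+c_2\omega\ell^{-2}, \tag{3.10}$$

where $c_2>0$ is absolute and independent of $c_0$.

*The computed step keeps half of this gain.* Near the trial points, the first two terms of (3.6) are $O(n\Lambda)$-Lipschitz. Together with (3.5), this shows that $\hat\Psi(y_j)$ differs from each of $\Psi(\gamma(s_j))$ and $\Psi(y_j)$ by at most

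$$\delta+4\omega\theta/\ell=\delta+4c_0\omega\ell^{-2}.$$

Fix $c_0=\min\{1,c_2/32\}$. By (3.10), Step 4 increases $\Psi$ by at least $c_2\omega\ell^{-2}/2$. By (3.8), the new point has $\phi\ge3/4$, so (3.7) is preserved.

Since $\Psi\le27$ at every iterate, there are $O(\ell^2/\omega)=O(n\ell^3)$ steps. By Lemma 3.3, each takes $O(mK\log\ell)=O(\ell^4)$ evaluations and $n^3\ell^{O(1)}$ operations. □

**Theorem 3.1** *Under Assumption 2.1, Algorithm 2.1, with Algorithm 3.1 as its inner iteration, finds $x$ with $\|F(x)\|\le\varepsilon$ in*

$$O\big(n\log^8(n\Lambda)\big)$$

*evaluations and $n^4\log^{O(1)}(n\Lambda)$ further operations, where $\Lambda$ is given by (1.4).*

*Proof* Lemmas 2.1 and 3.4 give (2.5) as before. At a point at distance $D$ from $x_0$, Assumption 2.1 yields $2\|F_0\|<\|F_0\|+L_2D$. Thus $\|F_0\|/\varepsilon<\Lambda$, and there are $O(\log\Lambda)$ outer iterations. Lemma 3.4 bounds the cost of each. □

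For homogeneous polynomial systems, no condition on a level set is needed.

**Corollary 3.1** *Let $G:\mathbb C^n\to\mathbb C^{n-1}$ have homogeneous polynomial components of degrees between $1$ and $d$, scaled so that $\|G\|\le1$ on the unit sphere. For $0<\varepsilon\le1$, a unit vector $x$ with $\|G(x)\|\le\varepsilon$ can be found deterministically with*

$$O\big(n\,(d+\log(n/\varepsilon))^7\big)$$

*evaluations of $G$ and its Jacobian, and $n^4(d+\log(n/\varepsilon))^{O(1)}$ further operations.*

*Proof* Apply Lemma 3.4 to $f=(1,G/\varepsilon)$. Since $\|G(y)\|\le5^d$ for $\|y\|\le5$, Cauchy's estimates allow $\Lambda=5^{d+1}/\varepsilon$. Here $t\equiv1$, so the terminal point has $\|y\|\ge2$ and $\|G(y)\|\le\varepsilon/4$. Take $x=y/\|y\|$. □

## 4 Lower Bounds

We now show that both terms in (1.5) are nearly optimal. A *method* knows $n$, $x_0$, $D$, $L_1$, $L_2$ and $\varepsilon$. It evaluates $F$ and $J$ exactly at adaptively chosen points of $\mathcal B$, and may perform any computation in between. It succeeds when it evaluates a point with $\|F\|\le\varepsilon$. Throughout this section, $x_0=0$ and $L_2\ge5L_1D$.

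**Theorem 4.1** *Let $\kappa\ge25$. Every deterministic method needs at least*

$$N=\min\{n,\lfloor(\kappa/25)^2\rfloor\}$$

*evaluations on some quadratic system satisfying Assumption 2.1.*

*Proof* By scaling, let $D=1$ and $L_1=2$, so that $\varepsilon=2/\kappa$. For an orthonormal basis $u_1,\dots,u_N$ of $\mathbb C^N\times\{0\}$, let $F$ have the components

$$(u_1^*x)^2,\ \dots,\ (u_{N-1}^*x)^2,\quad(u_N^*x)^2-2\varepsilon,$$

followed by the last $n-N$ coordinates of $x$. Its Jacobian is $2$-Lipschitz and has norm at most $10$ on $\mathcal B$. Also, $\|F(0)\|=2\varepsilon$.

Let $\|x\|\ge1$. If the last $n-N$ coordinates have squared norm at least $1/2$, then $\|F(x)\|>4\varepsilon$. Otherwise the Cauchy–Schwarz inequality gives $\|F(x)\|\ge1/(2\sqrt N)-2\varepsilon>4\varepsilon$. So Assumption 2.1 holds.

Choose the basis while the method runs. At query $j<N$, select $u_j$ so that the projection of the query onto $\mathbb C^N\times\{0\}$ lies in the span of $u_1,\dots,u_j$. The value and the Jacobian at this query do not depend on the later vectors. Hence the answers are consistent with every completion of the basis. At each of the first $N-1$ queries, the $N$-th component equals $-2\varepsilon$. □

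A single random query defeats this example. The next construction shows that randomization nevertheless cannot improve the dimension-free bound.

**Theorem 4.2** *Let $\kappa\ge400$ and $N=\lfloor(\kappa/252)^2\rfloor-1$. For all $n\ge n_0(\kappa)$, every randomized method making at most $N$ evaluations fails with probability at least $1/2$ on some quadratic system satisfying Assumption 2.1.*

*Proof* Let $D=1$ and $L_1=3$, so that $\sqrt{N+1}\le1/(84\varepsilon)$. Draw a uniformly random orthonormal family $u_0,\dots,u_N$ in $\mathbb C^n$, and put $u_{N+1}=u_0$. Let $\mathcal H$ be the space of symmetric bilinear maps $\mathbb C^n\times\mathbb C^n\to\mathbb C^n$ with the Hilbert–Schmidt norm. Let $T$ be an independent standard complex Gaussian element of $\mathcal H$. Define

$$S_k(x,\tilde x)=\sum_{j=k}^N(u_j^*x)(u_j^*\tilde x)\,u_{j+1},$$

$$F(x)=2\varepsilon u_0+7\varepsilon(I-u_0u_0^*)x+(S_0+\sigma T)(x,x),\qquad\sigma=c_3\varepsilon/\sqrt n.$$

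A union bound over nets of three unit spheres shows that the operator norm of $T$ is $O(\sqrt n)$ with probability tending to one. So, for a small absolute $c_3>0$, we have

$$\|\sigma T(x,\tilde x)\|\le\varepsilon\|x\|\|\tilde x\|/50\qquad\text{for all }x,\tilde x \tag{4.1}$$

with probability tending to one.

Suppose that (4.1) holds. Then $J$ is $3$-Lipschitz, $\|J\|\le15$ on $\mathcal B$, and $\|F(0)\|=2\varepsilon$. Let $1\le\|x\|\le5$. If the part of $x$ orthogonal to all the $u_j$ has squared norm at least $1/2$, then $\|F(x)\|\ge7\varepsilon/\sqrt2-\varepsilon/2>4\varepsilon$. Otherwise $\|S_0(x,x)\|\ge1/(2\sqrt{N+1})\ge42\varepsilon$, and the other terms have total norm at most $37.5\varepsilon$. So Assumption 2.1 holds. By considering $u_0^*F(x)$, we also see that success at $x\in\mathcal B$ requires

$$|u_N^*x|^2\ge\varepsilon/2. \tag{4.2}$$

Fix the random choices of the method, and consider any sequence of deterministic methods, one for each $n$. By averaging, it suffices to show that the probability of (4.2) within $N$ queries tends to zero.

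Choose orthonormal $v_1,\dots,v_N$ successively so that query $k$ lies in the span of $v_1,\dots,v_k$. Let $\mathcal H_k\subset\mathcal H$ be spanned by the symmetrizations of the maps

$$(x,\tilde x)\mapsto(v_k^*x)(v^*\tilde x)\,a,\qquad v\perp v_1,\dots,v_{k-1},\quad a\in\mathbb C^n.$$

These subspaces are mutually orthogonal. The answer to query $k$ is determined by $u_0$ and the projections of $S_0+\sigma T$ onto $\mathcal H_1,\dots,\mathcal H_k$.

We give the method more information. It receives $u_0$ at the start. After query $k$, it receives $u_k$ and the vector $O_k$ of orthonormal coordinates of the projection of $T+\sigma^{-1}S_k$ onto $\mathcal H_k$. Since $S_0-S_k$ involves only $u_0,\dots,u_k$, it can reconstruct all the original answers.

Conditionally on all the $u_j$ and on $O_1,\dots,O_{k-1}$, the vector $O_k$ is Gaussian with identity covariance. Its mean $b_k$ satisfies

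$$\|b_k\|^2\le2\sigma^{-2}\sum_{j=k}^N|u_j^*v_k|^2. \tag{4.3}$$

Let $\mathbb P_k$ be the law of $(u_0,\dots,u_N,O_1,\dots,O_k)$. Let $\mathbb Q_k$ be the law obtained when all these means are replaced by zero. Under $\mathbb Q_{k-1}$, the vector $v_k$ depends only on $u_0,\dots,u_{k-1}$ and on independent noise. Hence

$$\mathbb E_{\mathbb Q}|u_j^*v_k|^2\le\frac1{n-k},\qquad k\le j\le N. \tag{4.4}$$

We claim that events whose $\mathbb Q_k$-probability tends to zero also have $\mathbb P_k$-probability tending to zero. This is trivial for $k=0$. Assume it for $k-1$. By (4.3) and (4.4), $\|b_k\|$ is bounded in probability under $\mathbb Q_{k-1}$, and hence under $\mathbb P_{k-1}$.

Let $\mathbb Q_k(E_n)\to0$, and let $q_n$ be the conditional $\mathbb Q_k$-probability of $E_n$ given all variables except $O_k$. Then $q_n\to0$ in probability under $\mathbb Q_{k-1}$, and hence under $\mathbb P_{k-1}$. The Cauchy–Schwarz inequality for the Gaussian likelihood ratio bounds the conditional $\mathbb P_k$-probability of $E_n$ by $\sqrt{q_n}\,e^{\|b_k\|^2}$. This tends to zero in probability, which proves the claim.

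By (4.4) and the claim, $\sum_{k\le N}|u_N^*v_k|^2\to0$ in probability under $\mathbb P_N$. All queries have norm at most $5$, so the probability of (4.2) tends to zero. □

## 5 Conclusion and Discussion

The usual global theory of the LM method leads to stationary points. For square holomorphic systems satisfying the level set condition in Assumption 2.1, we obtained small residuals without any condition on the rank of the Jacobian.

For $L_2=5L_1D$ and large $\kappa$, Theorems 2.1, 3.1 and 4.1 show that the deterministic evaluation complexity is $\min\{n,\kappa^2\}$, up to a factor $O(\log^8\kappa)$. For $n\ge\kappa^2$ it is exactly of order $\kappa^2$. In sufficiently high dimension, the same order is optimal for randomized methods.

The results have limits. They bound the residual and not the distance to a solution, and the point found may be complex even when the system is real. The constants are large, the analysis assumes exact arithmetic, and no claim of practical efficiency is made. We have not tried to optimize the power of the logarithm. It remains open whether randomization can improve the linear dependence on $n$ at high accuracy.
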